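\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathbb D}
\newcommand{\T}{\mathbb T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Fisher--Rao distances between causal signals\\ with a known magnitude spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Fisher--Rao distance between causal finite-energy signals whose magnitude spectrum is known up to an attenuation coefficient. The signals are complex and sampled. They are observed on a continuous frequency band, in stationary Gaussian noise of known spectrum. Without causality, Florin obtained the distance in closed form. With causality, the phase factor must be an inner function, that is, an all-pass filter of arbitrary order. We prove that the distance is then given exactly by a geodesic problem, for an explicit metric, on the convex set of causal signals whose magnitude spectrum stays below the known one. We deduce that the Fisher--Rao distance is at most $\pi/\sqrt2$ times the Mahalanobis distance, and we prove that no smaller constant holds for all spectra. The causal distance is at most $1.911$ times the non-causal one, and is strictly larger than it whenever the two signals have different zeros. When the signal-to-noise ratio is the same at all frequencies, we give an explicit formula for the distance from a minimum-phase signal. In that case, paths that do not raise the all-pass order also come within a factor $2\sqrt2$ of the Mahalanobis distance, at every order. For such paths no bound is uniform in the spectra, even at order two.
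\end{abstract}

\noindent\textbf{Keywords:} Fisher--Rao distance, Causal signal, Magnitude spectrum, All-pass filter, Inner function

\section{Introduction}\label{sec1}

A deterministic signal observed in Gaussian noise determines a probability distribution, so every set of signals carries a Fisher metric. For unconstrained signals, the Fisher--Rao distance is the Mahalanobis distance \cite{Pinele}. Prior knowledge restricts the admissible paths and makes the distance larger. The constrained distance is seldom known explicitly \cite{Miyamoto}.

Florin \cite{Florin} computed it for finite-energy signals whose magnitude spectrum is known up to an attenuation. Along his geodesics, the phase at each frequency follows a shortest arc of the circle. He compared the result with the Mahalanobis distance, and left open the treatment of further constraints, in particular those that link the phase to the magnitude.

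The most common such constraint is causality: a pulse or an impact is zero before it is emitted. Finitely many frequency samples do not reveal this restriction, since an all-pass filter can take arbitrary phases at finitely many frequencies \cite{Cantor}. On a continuous band it is severe. The causal signals with a given magnitude spectrum are the products of one minimum-phase signal by the inner functions, and interpolation of their phases generally destroys causality. It is not clear in advance that two close signals of this kind can be joined by a short path.

Three lines of earlier work are related to this question. The information geometry of filters \cite{Choi} concerns stationary processes, whose distributions do not depend on the all-pass factor. Paths of inner functions have been studied in the uniform norm, for which the set is disconnected, by Herrero \cite{Herrero}, Nestoridis \cite{Nestoridis}, and Nicolau and Su\'arez \cite{NS}. The Fisher metric, in contrast, is a weighted $L^2$ norm. Finally, intrinsic and ambient distances have been compared for sets of matrices \cite{Katz}, with a dimension-free constant for matrices of bounded rank \cite{KPR}. We know of no earlier comparison of this kind for inner functions, even with a constant weight.

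In this work we determine the effect of causality. We consider complex sampled signals, a known noise spectrum, and a magnitude spectrum known at all frequencies up to attenuation. The main result replaces the inner functions by the whole unit ball of $H^\infty$. The distance is unchanged, provided that the value $re^{i\phi}$ at each frequency is measured with the metric
\begin{equation}\label{eq:polar}
g=\frac{2\,dr^2}{1-r^2}+\frac{2r^2\,d\phi^2}{1+r^2}.
\end{equation}
From this we show that the supremum, over all spectra and all pairs of signals, of the ratio of the Fisher--Rao distance to the Mahalanobis distance is exactly $\pi/\sqrt2$. Without causality it is $\pi/2$.

The proof uses several classical ideas. Computing an $L^2$ geodesic distance through generalised paths goes back to Brenier \cite{Brenier} and Shnirelman \cite{Shnirelman}, for incompressible fluids. Our inner paths come from a standard formula for approximating bounded analytic functions by rational inner functions \cite{Rudin}. We insert a moving phase in that formula, and the optimal choice of this phase produces \eqref{eq:polar}.

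Section \ref{sec2} fixes the notation and recalls the non-causal distance. Section \ref{sec3} describes the causal model and the metric \eqref{eq:polar}. Section \ref{sec4} gives the general expression of the causal distance and compares it with the two known distances. Section \ref{sec5} evaluates it from a minimum-phase signal and treats all-pass factors of bounded order. The appendix proves that $\pi/\sqrt2$ is optimal.

\section{How the Fisher--Rao distance is defined}\label{sec2}

\subsection{Notational conventions}

The unit disc is $\D$, and $m$ is the uniform probability on the circle $\T$. A frequency $\nu$ is identified with $z=e^{-2i\pi\nu}$. A dot denotes differentiation with respect to the path parameter $t$.

The \emph{Schur class} $\cS$ consists of the analytic functions on $\D$ that are bounded by $1$. They are identified with their boundary values. Those of modulus $1$ almost everywhere on $\T$ are \emph{inner} and form the set $\cI$. The rational inner functions are the finite Blaschke products. Those of degree at most $n$, constants included, form the set $\cI_n$.

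We use the following standard facts \cite{Garnett}.
\begin{itemize}
\item[(H1)] Two bounded analytic functions that agree on a subset of $\T$ of positive measure are equal.
\item[(H2)] The class $\cS$ is compact for locally uniform convergence. For this topology, $H\mapsto\int H^k\varphi\,dm$ is continuous for all $k\ge1$ and $\varphi\in L^1(m)$, and the finite Blaschke products are dense.
\item[(H3)] If the quotient of an $H^1$ function by an outer function has boundary values in $L^p$, it belongs to $H^p$. A rational function with no zero and no pole in $\D$ is outer.
\item[(H4)] The harmonic conjugation operator $\mathcal C$ is bounded on $L^p(m)$ for $1<p<\infty$.
\end{itemize}

\subsection{The distance under a constraint}

A signal $s$ has spectrum $S(z)=\sum_k s(k)z^k$. It is observed on a band $\mathcal B\subset\T$ of positive measure, in circularly symmetric stationary Gaussian noise of known spectral density $\gamma_0$. For an unlimited record, the sum over frequencies in \cite{Florin} becomes an integral, and the Fisher metric is
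\begin{equation}\label{eq:fisher}
\int_{\mathcal B}\frac{2}{\gamma_0}\,|\dot S|^2\,dm .
\end{equation}
The associated Hilbert distance is the Mahalanobis distance $d_M$. The Fisher--Rao distance on a set of signals is the infimum of the lengths of the rectifiable paths in that set. Such a path can be parametrised at constant speed, and is then absolutely continuous.

\subsection{The case of a known magnitude spectrum}

Fix a spectrum $S_0$ of magnitude $\rho_0$, and put
\[
\omega_0=\int_{\mathcal B}\frac{2\rho_0^2}{\gamma_0}\,dm,\qquad
w=\frac{2\rho_0^2}{\omega_0\gamma_0}\,\mathbf 1_{\mathcal B},\qquad
\|f\|_w^2=\int|f|^2w\,dm .
\]
We always assume $0<\omega_0<\infty$. The probability density $w$ describes how the signal-to-noise ratio is distributed in frequency.

Consider two signals $\alpha_1S_0F$ and $\alpha_2S_0G$, with $\alpha_1,\alpha_2>0$ and $|F|=|G|=1$. Then
\begin{equation}\label{eq:maha}
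d_M^2=\omega_0\left[(\alpha_1-\alpha_2)^2+\alpha_1\alpha_2\|F-G\|_w^2\right].
\end{equation}
Suppose that the phase factor is restricted to a set $\mathcal U$ of unimodular functions. Let $\delta_{\mathcal U}(F,G)$ be the infimum of the $L^2(w)$ lengths of the paths from $F$ to $G$ in $\mathcal U$. The metric \eqref{eq:fisher} equals $\omega_0(\dot\alpha^2+\alpha^2\|\dot F\|_w^2)$. This is a cone metric \cite[Section 3.6]{BBI}, so the Fisher--Rao distance is given by
\begin{equation}\label{eq:cone}
d_{\mathcal U}^2=\omega_0\left[(\alpha_1-\alpha_2)^2+4\alpha_1\alpha_2\sin^2\frac{\min(\delta_{\mathcal U},\pi)}{2}\right].
\end{equation}

When all unimodular functions are allowed, $\delta_{\mathcal U}$ equals
\begin{equation}\label{eq:delta}
\delta(F,G)=\|\Delta\psi\|_w,\qquad G\bar F=e^{i\Delta\psi},\quad -\pi<\Delta\psi\le\pi .
\end{equation}
Indeed, the path $Fe^{it\Delta\psi}$ has this length. Any absolutely continuous path satisfies $|\Delta\psi|\le\int|\dot F_t|\,dt$ almost everywhere on $\{w>0\}$, and Minkowski's inequality gives the lower bound. Equations \eqref{eq:cone} and \eqref{eq:delta} are Florin's formula \cite{Florin}. We denote this non-causal distance by $d_\rho$. The supremum of $d_\rho/d_M$ is $\pi/2$, and is approached by changing the sign of $F$ on a set of small weight.

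\section{Causal signal modelling}\label{sec3}

\subsection{The causal signals with a known magnitude spectrum}

A finite-energy signal is causal when $s(k)=0$ for $k<0$, that is, when $S\in H^2$. We assume $\rho_0\in L^2(m)$ and $\log\rho_0\in L^1(m)$, which is the condition for a non-zero causal signal of magnitude $\rho_0$ to exist. We take for $S_0$ the outer function of modulus $\rho_0$, which is the minimum-phase signal. By the inner--outer factorisation, the causal signals whose magnitude is a positive multiple of $\rho_0$ are
\[
S=\alpha S_0F,\qquad \alpha>0,\quad F\in\cI .
\]
We write $\delta_+$ and $d_+$ for the distances obtained with $\mathcal U=\cI$. The choice $\mathcal U=\cI_n$ is the parametric model with an all-pass filter of order at most $n$. Its distances are written $\delta_{+,n}$ and $d_{+,n}$.

\subsection{The causal signals below a known magnitude spectrum}

The causal signals of magnitude at most $\rho_0$ are the products $S_0H$ with $H\in\cS$. We now define a length on this convex set. For $|a|<1$ and $b\in\mathbb C$, let
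\begin{equation}\label{eq:g}
g(a;b)=2\,\frac{|b|^2+\re(\bar a^2b^2)}{1-|a|^4}.
\end{equation}
This is the metric \eqref{eq:polar}. For $|a|=1$, let $g(a;b)=|b|^2$ if $\re(\bar ab)=0$, and $g(a;b)=\infty$ otherwise. For a path $H_t$ in $\cS$ that is absolutely continuous in $L^2(w)$, put
\begin{equation}\label{eq:L}
\cL(H)=\int\left(\int g(H_t;\dot H_t)\,w\,dm\right)^{1/2}dt .
\end{equation}
If every $H_t$ is inner, $\cL(H)$ is the ordinary length in $L^2(w)$.

\begin{lemma}\label{lem:g}
For $|a|<1$ and real $c$, let $E(a,b,c)=c^2+2|b-ica|^2/(1-|a|^2)$.
\begin{itemize}
\item[(i)] We have $g(a;b)=\min_cE(a,b,c)$, with minimiser $c=2\im(\bar ab)/(1+|a|^2)$.
\item[(ii)] For $|a|\le1$,
\[
g(a;b)=\sup_{p\in\mathbb C}\left\{2\re(\bar pb)-\tfrac12|p|^2+\tfrac12\re(\bar p^2a^2)\right\}.
\]
\item[(iii)] For $|a|\le1$ and $0<r<1$, we have $g(ra;rb)\le g(a;b)$.
\item[(iv)] Let $a_t\in\D$ and $\chi_t\in\mathbb R$ be differentiable. For $\eta\in\T$, put $U_t=\eta e^{i\chi_t}$ and $\Psi_t=(a_t+U_t)/(1+\bar a_tU_t)$. Then
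\[
\int|\dot\Psi_t|^2\,dm(\eta)=E(a_t,\dot a_t,\dot\chi_t).
\]
\end{itemize}
\end{lemma}

\begin{proof}
After a rotation, $a\ge0$. With $b=b_1+ib_2$, we then have
\[
g(a;b)=\frac{2b_1^2}{1-a^2}+\frac{2b_2^2}{1+a^2}.
\]
This gives (iii), and (i) and (ii) follow by completing squares.

For (iv), the function $\Psi$ is unimodular, with $\arg\Psi=\arg U+2\im\log(1+a\bar U)$. The derivative of its argument is
\[
\dot\chi+2\im Y,\qquad Y=\frac{(\dot a-i\dot\chi a)\bar U}{1+a\bar U}.
\]
Expansion in powers of $\bar\eta$ shows that $Y$ and $Y^2$ have mean zero, and that $|Y|^2$ has mean $|\dot a-i\dot\chi a|^2/(1-|a|^2)$.
\end{proof}

\begin{remark}
In (iv), $\Psi$ follows the wrapped Cauchy distribution of mean $a$. The metric $g$ is the restriction to this family of the Wasserstein metric on the circle, in the sense of Otto \cite{Otto}. Part (ii) is a case of the dual formula for the kinetic energy \cite{BB}. The proofs below use only the lemma.
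\end{remark}

\section{General expression of the causal Fisher--Rao distance}\label{sec4}

We first estimate the length \eqref{eq:L} of a straight segment. We then show that inner paths can approach the length of any path in $\cS$ with inner end points.

\subsection{Length of a segment}

Let $K=\int_0^{\pi/2}\sqrt{1+\sin^2t}\,dt$. Numerically, $1.910<K<1.911$.

\begin{proposition}\label{prop:chord}
Let $F,G\in\cI$, and let $H_t=\frac12(F+G)+\frac12(G-F)\sin t$ for $|t|\le\pi/2$. Then
\[
\cL(H)\le\frac{\pi}{\sqrt2}\|F-G\|_w\qquad\text{and}\qquad \cL(H)\le K\,\delta(F,G).
\]
\end{proposition}

\begin{proof}
Fix a frequency and let $v=|\Delta\psi|/2\in[0,\pi/2]$. Up to a rotation and a reflection, $H_t=\cos v+i\sin v\sin t$. Equation \eqref{eq:g} gives
\begin{equation}\label{eq:chord}
g(H_t;\dot H_t)=\frac{2\sin^2v\,(1+\sin^2t)}{2-\sin^2v\cos^2t}.
\end{equation}
The denominator is at least $1+\sin^2t$. Hence $g\le2\sin^2v=|F-G|^2/2$, which proves the first bound.

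For the second bound, write \eqref{eq:chord} as $q^2h$, where
\[
q=\sqrt{1+\sin^2t},\qquad h=\frac1{A-\frac12\cos^2t},\qquad A=\frac1{\sin^2v},
\]
and $h=0$ if $v=0$. The mean of $h$ over $t$ is $(A(A-\frac12))^{-1/2}$. Since $A\ge v^{-2}+\frac13$ and $v^2\le3$,
\[
A(A-\tfrac12)\ge v^{-4}+\tfrac16v^{-2}-\tfrac1{18}\ge v^{-4}.
\]
The mean of $h$ is therefore at most $v^2$. As $q$ increases and $h$ decreases with $|t|$, Chebyshev's integral inequality gives $\int qh\,dt\le2Kv^2$. By the Cauchy--Schwarz inequality,
\[
\cL(H)^2\le\int q\,dt\cdot\iint qh\,w\,dm\,dt\le4K^2\|v\|_w^2=K^2\delta^2.\qedhere
\]
\end{proof}

\subsection{Reduction to a geodesic problem in the Schur class}

\begin{lemma}\label{lem:phase}
Let $t\mapsto c_t$ be a piecewise continuous map from $[0,1]$ to $C(\T,\mathbb R)$, and let $\varepsilon>0$. There is a piecewise $C^1$ path of polynomials $\kappa_t$ of bounded degree, with $\kappa_0=1$ and no zero in $\overline\D$, such that
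\[
\left|\partial_t\arg(\bar\kappa_t/\kappa_t)-c_t\right|\le\varepsilon\quad\text{on }\T .
\]
Moreover, $\dot\kappa_t=0$ whenever $c_t\equiv0$.
\end{lemma}

\begin{proof}
The Fej\'er means of $c_t$ converge to $c_t$ uniformly in $t$ and $z$. Write a mean of high order as $\im u_t$, where $u_t$ is a polynomial with $\re u_t(0)=0$. Put
\[
V_t=-\frac12\int_0^tu_{t'}\,dt',\qquad \kappa_t=\sum_{j=0}^{J}\frac{V_t^j}{j!}.
\]
As $J\to\infty$, we have $\kappa_t\to e^{V_t}$ and $\dot\kappa_t/\kappa_t\to-u_t/2$, uniformly on $[0,1]\times\overline\D$. Since $\partial_t\arg(\bar\kappa_t/\kappa_t)=-2\im(\dot\kappa_t/\kappa_t)$, any large $J$ is suitable.
\end{proof}

\begin{theorem}[Relaxation theorem]\label{th:relax}
For every probability density $w$ and all inner functions $F$ and $G$,
\begin{equation}\label{eq:relax}
\delta_+(F,G)=\min_H\cL(H),
\end{equation}
where $H$ ranges over the paths from $F$ to $G$ in $\cS$ that are absolutely continuous in $L^2(w)$. If $F$ and $G$ are finite Blaschke products, then $\delta_{+,n}(F,G)\to\delta_+(F,G)$ as $n\to\infty$.
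\end{theorem}

\begin{proof}
Let $\delta_*$ be the infimum of $\cL$. It satisfies the triangle inequality, and $\delta_*\le\delta_+$. In the first three steps, $F$ and $G$ are finite Blaschke products.

\emph{Step 1: polygonal paths.} Let $\cL(H)<\infty$ and $r<1$. Go radially from $F$ to $rF$, follow $rH$, and go radially from $rG$ to $G$. By Lemma \ref{lem:g}(iii), the length increases by at most $2\sqrt2\arccos r$.

The piecewise linear interpolants of $rH$ converge to it uniformly in $L^2(w)$, and their derivatives converge in $L^1(dt;L^2(w))$. The coefficients of $g$ are continuous and bounded on $\{|a|\le r\}$, so the lengths converge. For the same reason, we may replace the vertices between $rF$ and $rG$ by their Fej\'er means, which are polynomials bounded by $r$.

Given $\varepsilon>0$, we thus obtain a polygonal path $H_t=P_t/Q$, $0\le t\le1$, with $\cL(H)\le\delta_*+\varepsilon$. Here the $P_t$ are polynomials of bounded degree, and the polynomial $Q$ has no zero in $\overline\D$. The first and last edges are radial, and $|H_t|\le r$ on the other edges.

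\emph{Step 2: inner paths.} Apply Lemma \ref{lem:phase} to
\[
c_t=\frac{2\im(\bar H_t\dot H_t)}{1+|H_t|^2},
\]
which vanishes on the two radial edges. Put $k_t=Q\kappa_t$ and $l_t=P_t\kappa_t$, and let $N$ bound their degrees. For $\eta\in\T$, define on $\T$
\begin{equation}\label{eq:Psi}
U_t=\eta z^N\frac{\bar k_t}{k_t},\qquad
\Psi^\eta_t=\frac{H_t+U_t}{1+\bar H_tU_t}=\frac{l_t+\eta z^N\bar k_t}{k_t+\eta z^N\bar l_t}.
\end{equation}
The last numerator and denominator are polynomials in $z$ of degree at most $N$. For $0<t<1$ we have $|l_t|<|k_t|$ on $\T$. By Rouch\'e's theorem, the denominator has no zero in $\overline\D$. Since $\Psi_t^\eta$ is unimodular on $\T$, it belongs to $\cI_N$.

On the first edge, $U_t$ does not depend on $t$. As $t\to0$, $\Psi_t^\eta$ tends to $F$ wherever $U_0\ne-F$. This holds almost everywhere, except for at most one value of $\eta$. The same argument applies as $t\to1$. Hence, for almost every $\eta$, $\Psi^\eta$ is a continuous path from $F$ to $G$ in $\cI_N$, piecewise $C^1$ on $(0,1)$.

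\emph{Step 3: the mean length.} Let $c'_t=\partial_t\arg U_t$. By Jensen's inequality and Lemma \ref{lem:g}(iv), the mean over $\eta$ of the length of $\Psi^\eta$ is at most
\[
\int_0^1\left(\int E(H_t,\dot H_t,c'_t)\,w\,dm\right)^{1/2}dt .
\]
On the radial edges, $c'_t=c_t=0$. On the other edges, $|H_t|\le r$ and $c'_t$ is as close to $c_t$ as we wish. By Lemma \ref{lem:g}(i), the integral can be made at most $\cL(H)+\varepsilon$. Some $\eta$ therefore gives $\delta_{+,N}\le\delta_*+2\varepsilon$. This proves that $\lim_n\delta_{+,n}=\delta_+=\delta_*$ for finite Blaschke products.

\emph{Step 4: arbitrary end points.} Let $F$ be inner. By (H2), there are finite Blaschke products $F_j$ with
\[
\|F_j-F\|_w^2=2-2\re\int F_j\bar Fw\,dm\le4^{-j}.
\]
Step 3 and Proposition \ref{prop:chord} give $\delta_+(F_j,F_{j+1})=O(2^{-j})$. Concatenating paths, we get $\delta_+(F_j,F)\to0$, and hence also $\delta_*(F_j,F)\to0$. We approximate $G$ in the same way and conclude that $\delta_+(F,G)=\delta_*(F,G)$.

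\emph{Step 5: existence of a minimiser.} Take inner paths $H^j$ on $[0,1]$ whose constant speeds tend to $\delta_+$. They are uniformly Lipschitz. Along a subsequence, $H^j_t$ therefore converges weakly in $L^2(w)$ for every $t$, and the limit path is Lipschitz. By (H1) and (H2), the limit is some $H_t\in\cS$ and the convergence is locally uniform in $\D$. Hence $(H_t^j)^2\to H_t^2$ weakly. Also, $\dot H^j\to\dot H$ weakly in $L^2(w\,dm\,dt)$. For every bounded measurable $p(t,z)$, Lemma \ref{lem:g}(ii) now gives
\[
\iint\left[2\re(\bar p\dot H)-\tfrac12|p|^2+\tfrac12\re(\bar p^2H^2)\right]w\,dm\,dt\le\delta_+^2 .
\]
The supremum of the left side over $p$ is $\iint g(H;\dot H)\,w\,dm\,dt$, which is at least $\cL(H)^2$.
\end{proof}

\begin{remark}[Real signals]
Suppose that $w$ is even and bounded. Then \eqref{eq:relax} also holds when all functions, on both sides, are required to have real Taylor coefficients. In Step 2, $c_t$ is odd and $\kappa_t$ has real coefficients. We take $\eta=1$ and let $N\to\infty$, so that the Riemann--Lebesgue lemma replaces the mean over $\eta$. On the first edge $H_t=r_tF$, the function $U_0\bar F$ is inner and vanishes at $0$ for large $N$, so its values are uniformly distributed. The squared speed there is at most $2\|w\|_\infty\dot r_t^2/(1-r_t^2)$. The last edge is similar, and dominated convergence applies. Formula \eqref{eq:Psi} also supplies the real approximants needed in Step 4.
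\end{remark}

\subsection{Comparison with the Mahalanobis distance}

\begin{theorem}\label{th:sharp}
For every band, noise spectrum and magnitude spectrum allowed above, any two signals of the causal model satisfy
\[
d_M\le d_+\le\frac{\pi}{\sqrt2}\,d_M .
\]
No smaller constant holds for all magnitude spectra, even with white noise, $\mathcal B=\T$, equal attenuations, and end points of finite all-pass order.
\end{theorem}

\begin{proof}
The first inequality holds for any constrained model. Theorem \ref{th:relax} and Proposition \ref{prop:chord} give
\begin{equation}\label{eq:qc}
\delta_+(F,G)\le\frac\pi{\sqrt2}\|F-G\|_w .
\end{equation}
The second inequality follows from \eqref{eq:maha} and \eqref{eq:cone}. Optimality is proved in Appendix \ref{secA}.
\end{proof}

\subsection{Comparison with the non-causal distance}

\begin{theorem}\label{th:florin}
Consider two signals of the causal model, with inner factors $F$ and $G$.
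\begin{itemize}
\item[(i)] We have $d_\rho\le d_+\le Kd_\rho$.
\item[(ii)] If $F$ and $G$ do not have the same zeros in $\D$, with the same multiplicities, then $d_+>d_\rho$.
\item[(iii)] As $j\to\infty$, $\delta_+(z^jF,z^jG)\to\delta(F,G)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Theorem \ref{th:relax} and Proposition \ref{prop:chord} give $\delta\le\delta_+\le K\delta$. The function $x\mapsto\sin(\min(x,\pi)/2)$ is concave and non-decreasing, and vanishes at $0$. We conclude with \eqref{eq:cone}.

(ii) By (H1), $\delta=\pi$ would force $G=-F$. So $\delta<\pi$, and it suffices to exclude $\delta_+=\delta$. Suppose that inner paths $F^j$ on $[0,1]$ have constant speeds $L_j\to\delta$. Fix an integer $k\ge2$ and $t=1/k$. At each frequency, let $A_j$ and $B_j$ be the arc distances from $F^j_t$ to $F$ and to $G$. Then
\[
\|A_j\|_w\le tL_j,\qquad \|B_j\|_w\le(1-t)L_j,\qquad A_j+B_j\ge|\Delta\psi| .
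\]
Integrate the identity
\[
\frac{A_j^2}{t}+\frac{B_j^2}{1-t}=(A_j+B_j)^2+\frac{((1-t)A_j-tB_j)^2}{t(1-t)}
\]
against $w$. Along a subsequence, we get $A_j\to t|\Delta\psi|$ and $B_j\to(1-t)|\Delta\psi|$ almost everywhere on $\{w>0\}$. Hence $(F^j_t)^k\to F^{k-1}G$ there. This includes the points where $G=-F$, because the two shortest arcs give the same $k$th power.

By (H2) and (H1), $F^{k-1}G=H^k$ for some $H\in\cS$. At each point of $\D$, the multiplicities of $F$ and $G$ are thus congruent modulo every $k$. They are equal, contrary to the hypothesis.

(iii) Choose a continuous real function $c$ with $\|c-\Delta\psi\|_w\le\varepsilon$, and apply Lemma \ref{lem:phase} with $c_t=c$. For large $j$, the path $z^jF\bar\kappa_t/\kappa_t$ is inner. Its length is at most $\delta+2\varepsilon$, and it ends within $2\varepsilon$ of $z^jG$. Inequality \eqref{eq:qc} completes the proof.
\end{proof}

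Part (iii) says that Florin's formula is recovered when the signals are only known to vanish in the remote past. Appendix \ref{secA} shows that the best constant in (i) is at least $\sqrt2$.

\section{Evaluation of the causal Fisher--Rao distance}\label{sec5}

\subsection{Distance from a minimum-phase signal}

For $a,b\in\overline\D$, define
\begin{equation}\label{eq:dg}
d_g(a,b)^2=2\min_{\beta\in\mathbb R}\left[\beta^2+\arccos^2\left(\re(e^{-i\beta}\bar ab)+\sqrt{(1-|a|^2)(1-|b|^2)}\right)\right].
\end{equation}

\begin{theorem}\label{th:closed}
Assume that $w=1$ on $\T$. For all inner $F$ and $G$, we have $\delta_+(F,G)\ge d_g(F(0),G(0))$, with equality when $F$ is constant. In particular,
\[
\delta_+(1,G)=\sqrt2\,\arccos G(0)\qquad\text{if }G(0)\ge0 .
\]
\end{theorem}

\begin{proof}
We first check that $d_g$ is the geodesic distance of $g$ on $\D$. The round metric of the open hemisphere is $g_0=dr^2/(1-r^2)+r^2d\phi^2$, and
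\[
g(a;b)=2\min_{c\in\mathbb R}\left[c^2+g_0(a;b-ica)\right].
\]
(Thus $g$ is a deformation of the round metric of the kind introduced by Cheeger \cite{Cheeger}.) The $g$-length of a path $a_t$ is therefore $\sqrt2$ times the least length of the paths $(\beta_t,e^{-i\beta_t}a_t)$, with $\beta_0=0$, in the product of a line and the hemisphere. The hemisphere is convex, and \eqref{eq:dg} follows.

Let $F_t$ be an absolutely continuous inner path, and put $a_t=F_t(0)$. Then $a_t=\int F_t\,dm$ and $a_t^2=\int F_t^2\,dm$. Lemma \ref{lem:g}(ii) gives $g(a_t;\dot a_t)\le\int|\dot F_t|^2dm$. By Lemma \ref{lem:g}(iii), the length of the path is at least $d_g(rF(0),rG(0))$ for every $r<1$. Letting $r\to1$ proves the lower bound.

Now let $F$ be constant. If $G$ is constant too, both sides equal the arc distance. Otherwise, put $b=G(0)$ and $U=(G-b)/(1-\bar bG)$. This inner function vanishes at $0$, so all its positive powers have mean zero and its values are uniformly distributed. Given a smooth path $a_t$ from $b$ to $rF$ in $\D$, put
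\[
\Psi_t=\frac{a_t+e^{i\chi_t}U}{1+\bar a_te^{i\chi_t}U},\qquad \chi_0=0,\qquad \dot\chi_t=\frac{2\im(\bar a_t\dot a_t)}{1+|a_t|^2}.
\]
This inner path starts at $G$. By Lemma \ref{lem:g}(i) and (iv), its length is the $g$-length of $a_t$. Its end point has the value $rF$ at $0$, and so lies at $L^2$ distance $\sqrt{2-2r}$ from $F$. We apply \eqref{eq:qc} and let $r\to1$.
\end{proof}

For a constant signal-to-noise ratio, the distance from a minimum-phase signal thus depends only on the two attenuations and the two first samples.

\subsection{Application to a time delay}

Let $w=1$, and compare a minimum-phase signal with its copy delayed by $k\ge1$ samples, with equal attenuations. Here $F=1$ and $G=z^k$, so $\delta=\pi/\sqrt3$ and $\delta_+=\pi/\sqrt2$. Hence
\[
\frac{d_\rho}{d_M}=\sqrt{1-\cos\frac\pi{\sqrt3}}\approx1.11,\qquad
\frac{d_+}{d_M}=\sqrt{1-\cos\frac\pi{\sqrt2}}\approx1.27 .
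\]
The first value is the large-delay ratio found in \cite{Florin}. The second is its causal counterpart. The length $\pi/\sqrt2$ is attained by the all-pass filters $(a+z^k)/(1+az^k)$, as $a$ decreases from $1$ to $0$.

\subsection{All-pass factors of bounded order}

The paths \eqref{eq:Psi} may have a much higher order than their end points. We now forbid this increase. Let $C_w$ be the larger of $1$ and the norm of $\mathcal C$ on $L^2(w)$. It equals $1$ when $w=1$, and it is finite for every Muckenhoupt $A_2$ weight \cite[Chapter VI]{Garnett}.

\begin{theorem}\label{th:order}
If $C_w<\infty$, then $d_{+,n}\le2\sqrt2\,C_w\,d_M$ for every $n$ and all signals with inner factors in $\cI_n$.
\end{theorem}

\begin{proof}
Let $F,G\in\cI_n$ and $R=G\bar F$. Fix $\eta\in\T$ with $\eta\ne-1$ and $F+\eta G\not\equiv0$. For $0<r<\infty$, factor
\[
H_r=\frac{F+r\eta G}{1+r\eta}=B_rO_r,
\]
where $B_r$ is inner and $O_r$ is outer with $O_r(0)>0$. By Rouch\'e's theorem for $r\ne1$, and Hurwitz's theorem for $r=1$, we have $B_r\in\cI_n$. The inequality
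\begin{equation}\label{eq:elem}
|1+r\zeta|\ge\tfrac12(1+r)|1+\zeta|\qquad(\zeta\in\T)
\end{equation}
and dominated convergence show that $r\mapsto\log|H_r|$ is continuous in $L^2(m)$, including at $r=1$. So $B_r$ is continuous in measure, and hence in $L^2(w)$. It tends to $F$ as $r\to0$ and to $G$ as $r\to\infty$.

For $r\ne1$,
\[
r\,\partial_r\arg B_r=\im X_r-\mathcal C(\re X_r),\qquad
X_r=\frac{r\eta(R-1)}{(1+r\eta R)(1+r\eta)},
\]
and $X_{1/r}=-\bar X_r$. By the parallelogram law, the speeds at $r$ and at $1/r$, in the parameter $\log r$, add up to at most $2C_w\|X_r\|_w$. The length is therefore at most $2C_w\int_0^1\|X_r\|_w\,dr/r$.

Choose $\eta$ at random, with density $|1+\eta|^2/2$. For $r<1$, inequality \eqref{eq:elem} bounds the mean of $|X_r|^2$ by
\[
\frac{2r^2|R-1|^2}{(1+r)^2}\int\frac{dm(\eta)}{|1+r\eta R|^2}=\frac{2r^2|F-G|^2}{(1+r)^2(1-r^2)}.
\]
Since $\int_0^1(1+r)^{-1}(1-r^2)^{-1/2}dr=1$, the mean length is at most $2\sqrt2\,C_w\|F-G\|_w$. We conclude with \eqref{eq:maha} and \eqref{eq:cone}.
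\end{proof}

\begin{proposition}\label{prop:two}
There are $F,G\in\cI_2$ and smooth positive densities $w_j$ for which, with equal attenuations, $d_{+,2}/d_M\to\infty$.
\end{proposition}

\begin{proof}
Take $F=\big(\frac{2z+1}{2+z}\big)^2$ and $G=-\big(\frac{2z-1}{2-z}\big)^2$. Their unwrapped phase difference is
\[
\chi=\pi+4\arg\frac{2+z}{2-z}.
\]
It equals $\pi$ at $z=\pm1$, and $\pi\pm8\arctan\frac12$ at $z=\pm i$. Since $8\arctan\frac12>\pi$, it takes the value $0$ at two points and the value $2\pi$ at two others. Let $w_j\,dm$ converge weakly to the uniform probability on these four points. Then $\|F-G\|_{w_j}\to0$.

A path that keeps the degree exactly two has continuously moving zeros, and hence a jointly continuous phase. Its length is at least $\frac2\pi\min_{k\in\mathbb Z}\|\chi-2\pi k\|_{w_j}$, which stays bounded away from zero.

Every other path meets $\cI_1$. It remains to show that the distance from $F$ to $\cI_1$ is also bounded away from zero. Otherwise, along a subsequence, $\|M_j-F\|_{w_j}\to0$ with $M_j\in\cI_1$. A further subsequence converges either uniformly to a M\"obius map, or to a constant locally uniformly away from one point of $\T$. In the first case, $F$ agrees with a M\"obius map at four points. In the second, $F$ takes one value at three points. Both are impossible for a rational function of degree two.
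\end{proof}

\section{Conclusion}

We have added causality to the model of finite-energy signals with a known magnitude spectrum. The resulting Fisher--Rao distance is given by \eqref{eq:cone} and by the geodesic problem \eqref{eq:relax} on the Schur class. Causality raises the worst-case ratio to the Mahalanobis distance from $\pi/2$ to exactly $\pi/\sqrt2$. Florin's closed form is a lower bound, and it is within a factor $1.911$ of the causal distance for all spectra. These uniform bounds require the all-pass order to be free along the path. At bounded order we obtain a bound that is independent of the order, but it must depend on the spectra.

Some questions remain open. The best constant in Theorem \ref{th:florin}(i) lies between $\sqrt2$ and $K$, and we have not determined it. We do not know when the minimum in \eqref{eq:relax} is attained by an inner path. The extension to several sensors with a known cross-spectral matrix would require a matrix version of the metric \eqref{eq:polar}.

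\appendix
\section{Optimality of the constant $\pi/\sqrt2$}\label{secA}

In this appendix the weights are not normalised. This does not affect the ratio $\delta_+/\|F-G\|_w$.

\subsection*{The signals and the weights}

The variable $x=i(1-z)/(1+z)$ maps $\D$ onto the upper half-plane, and $dm=dx/(\pi(1+x^2))$ on the boundary. Let $I$ and $J$ be the arcs $\{|x|<1\}$ and $\{|x|>1\}$. Put $y=x^n$, and choose finite Blaschke products $F=F_n$ and $G=G_n$ without common zeros such that
\[
\frac GF=\frac{1+iy}{1-iy}.
\]
This is the classical decomposition of a Butterworth filter, here $(F+G)/2$, into two all-pass filters \cite{VMN}. The function $G-F$ has no zero in $\D$, so it is outer. As $n\to\infty$, $G/F$ tends to $1$ on $I$ and to $-1$ on $J$.

We use the probability $\mu$ on $J$ and the weight $W_n$ on $I$ given by
\[
d\mu=\frac{dx}{\pi|x|\sqrt{x^2-1}},\qquad W_n=\frac1{ny^2}+\frac{\sqrt n}{|y|}.
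\]
The density $d\mu/dm$ is at least $1$ on $J$ and belongs to $L^{3/2}(m)$. The weight $W_n$ is not integrable and will be truncated below. Since $|F-G|^2=4y^2/(1+y^2)$ and $\int_I|y|\,dm=O(1/n)$,
\begin{equation}\label{eq:A1}
\int_I|F-G|^2W_n\,dm\to0,\qquad\int_J|F-G|^2\,d\mu\to4 .
\end{equation}

\subsection*{A mean value identity}

Let $f$ belong to $H^p$ for all $p<\infty$ and be real on $I$. It extends analytically across $I$, with a real value $f_0$ at $x=0$. By (H3), the function $(f-f_0)/(x\sqrt{1-x^2})$ belongs to $H^1$ of the half-plane, so its integral over $\mathbb R$ vanishes. The factor $1/(x\sqrt{1-x^2})$ is real on $I$ and equals $i/(|x|\sqrt{x^2-1})$ on $J$. Taking imaginary parts gives $\re\int f\,d\mu=f_0$. The same applies to $f^2$, and so
\begin{equation}\label{eq:A2}
\left(\re\int f\,d\mu\right)^2=\re\int f^2\,d\mu .
\end{equation}

\subsection*{An approximate identity near $F$}

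For $H\in\cS$, put
\[
\ell(H)=2-2\re(H\bar F),\qquad
\Lambda_n(H)=\left(\re\int H\bar F\,d\mu\right)^2-\re\int(H\bar F)^2d\mu .
\]
We have $\ell(H)\ge|H-F|^2$ on $\T$, with equality when $H$ is inner.

\begin{lemma}\label{lem:A}
If $H_n\in\cS$ and $\int_I\ell(H_n)W_n\,dm\le25$, then $\Lambda_n(H_n)\to0$.
\end{lemma}

\begin{proof}
Write $\ell=\ell(H_n)$ and $e=1-H_n\bar F$, so that $|e|^2\le2\re e=\ell$. Consider the analytic function
\[
u_n=\frac{F+G-2H_n}{G-F},
\]
whose boundary values are $1-e-ie/y$. On $J$, we have $|u_n-H_n\bar F|\le2/|y|$ and $|u_n|\le3$. On $I$,
\[
|u_n-1|^2\le\frac{4\ell}{y^2},\qquad|\im u_n|\le\sqrt\ell+\frac{\ell}{2|y|}.
\]
The first term of $W_n$ gives $u_n\in L^2(m)$, and hence $u_n\in H^2$ by (H3). The second term gives $\int_I|\im u_n|\,dm\to0$.

Let $\tau_n\in H^2$ have imaginary part $\mathbf 1_I\im u_n$, with $\re\tau_n=0$ at $z=0$. By the Schwarz integral formula, $\tau_n\to0$ uniformly on compact subarcs of $J$. The function $f_n=u_n-\tau_n$ is real on $I$ and satisfies $|\im f_n|\le3$. By (H4), it is bounded in every $H^p$, $p<\infty$, up to an additive real constant. This constant is bounded too, since $f_n$ is bounded on a fixed subarc of $J$.

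Now $f_n-H_n\bar F\to0$ almost everywhere on $J$. This sequence is bounded in $L^{12}(m)$, and hence in $L^4(\mu)$ by H\"older's inequality. It therefore tends to zero in $L^2(\mu)$. The lemma follows from \eqref{eq:A2} applied to $f_n$.
\end{proof}

For fixed $n$, consider the sets
\[
\cS_{n,M}=\Big\{H\in\cS:\ \int_I\ell(H)\min(W_n,M)\,dm\le25\Big\}.
\]
By (H2), they are compact and $\Lambda_n$ is continuous. As $M\to\infty$, they decrease to the set in Lemma \ref{lem:A}. We can therefore choose $M_n\ge n$ and positive numbers $\varepsilon_n\to0$ such that $|\Lambda_n|\le\varepsilon_n$ on $\cS_{n,M_n}$.

Let $w_n$ equal $\min(W_n,M_n)$ on $I$ and $d\mu/dm$ on $J$. This weight is integrable and at least $1$. It is realised with $\mathcal B=\T$, $\gamma_0=2$ and $\rho_0=\sqrt{w_n}$.

\subsection*{The lower bound on the length}

Let $H_t$ be an absolutely continuous inner path from $F$ to $G$, of length at most $5$ in $L^2(w_n)$. It stays in $\cS_{n,M_n}$. Put $a(t)=\re\int H_t\bar F\,d\mu$. Then $a$ goes from $1$ to $a_n=\re\int G\bar F\,d\mu$, and $a_n\to-1$. Since $\dot H_t/H_t$ is purely imaginary, the Cauchy--Schwarz inequality gives
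\[
\dot a^2\le\|\dot H_t\|_{w_n}^2\int\big(\im(H_t\bar F)\big)^2d\mu
=\|\dot H_t\|_{w_n}^2\,\frac{1-a^2+\Lambda_n(H_t)}2 .
\]
The length of the path is thus at least
\[
\int_{a_n}^1\sqrt{\frac2{1+\varepsilon_n-a^2}}\,da,
\]
which tends to $\pi\sqrt2$. As $\pi\sqrt2<5$, we obtain $\liminf\delta_+\ge\pi\sqrt2$.

By \eqref{eq:A1}, $\|F-G\|_{w_n}\to2$ and $\delta\to\pi$. Together with \eqref{eq:qc}, this gives
\[
\frac{\delta_+}{\|F-G\|_{w_n}}\to\frac\pi{\sqrt2},\qquad\frac{\delta_+}{\delta}\to\sqrt2 .
\]
Finally, $w_n\ge\sqrt n$ on $I$, so the total weight tends to infinity. After normalisation, $\delta_+$ and $\delta$ tend to zero. With $\alpha_1=\alpha_2$, equations \eqref{eq:maha} and \eqref{eq:cone} then give $d_+/d_M\to\pi/\sqrt2$ and $d_+/d_\rho\to\sqrt2$. This completes the proof of Theorem \ref{th:sharp}. \qed

\end{document}
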